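# Mixed Membership Estimation When Almost All of the Network Is Unobserved

Claude

*Autonomous unpublished manuscript*

**Summary** We study a mixed membership network autoregression on $N$ units with degrees of order $d$, when the panel records only $n\ll N$ of them, possibly with measurement error. For polynomially growing degrees, the memberships of the sampled units can be recovered even if $n$ is fixed and no two of them are linked. A long enough panel attains, up to a logarithm, the accuracy available from observing the entire network. We also determine how long the panel must be. If $h$ is the least integer with $nd^h\gg N$, then, away from the jumps of $h$, the minimax panel length for consistent recovery has order $\min\{N^2/n,\ d^{2h}\log N\}$. A polynomial-time estimator attains it.

**JEL Classification:** C14, C32, C38, C55.

**Keywords:** *Network Autoregression, Mixed Membership, Sampled Network, Hidden Units, Minimax Lower Bound.*

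## 1. INTRODUCTION

A network autoregression lets an econometrician learn about a network from the outcomes it generates. Wang and Xu, henceforth WX, use this idea to estimate overlapping group affiliations. They fit a vector autoregression to $N$ series over $T$ periods and apply a spectral method to the estimated coefficient matrix. When degrees are of order $d$ and $N\log N/T\to0$, their average squared error is $O_p(\log N/d+N/T)$.

This guarantee requires a series for every unit in the network, which applications rarely supply. WX ask about the U.S. financial system and observe 98 listed firms, whose counterparties are mostly outside the panel. If $n$ units are sampled and $nd\ll N$, almost no sampled unit has a link to another. Even the true subnetwork on the sample then says almost nothing about memberships. We ask whether the panel still does, and how long it must be.

We obtain three results. The first is identification. Shocks travel between sampled units through hidden ones, and at long lags the many routes average out. Two consecutive long-lag autocovariances of the sampled series then determine their memberships, including the scale of each group that is needed to interpret shares.

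The second is an estimator with error $O_p(\log N/d+N^2/(nT))$. At $n=N$ this is the rate of WX. It also holds for fixed $n$, where it is minimax optimal apart from the logarithm.

The third and main result is the order of the shortest sufficient panel,

$$T^*=\min\{N^2/n,\ d^{2h}\log N\},\tag{1.1}$$

where $h$ is the typical network distance from a sampled unit to the nearest other one. The first term is the cost of measuring the average effect of all routes through the hidden units. The second is the cost of detecting individual shortest routes. We prove that no procedure improves on the cheaper of the two.

Three strands of earlier work are closest. Guðmundsson and Brownlees (2021), Schaub et al. (2020) and Martin et al. (2026) recover groups from dynamics observed at every node. Chevallier and Ost (2024) show that $T\gg N$ is nearly optimal in a dense, fully observed binary model. Under partial observation, Matta et al. (2020) survey the recovery of links among the sampled nodes, and Wai et al. (2022) cluster the covariance matrix of partially observed graph signals. Yun et al. (2014) study community detection from a directly observed part of a graph. To our knowledge, no earlier work recovers mixed memberships from a sample without internal links or determines the panel length this requires.

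We borrow several ideas. Counting long paths is a standard device in sparse community detection (Massoulié, 2014). Our estimator uses realization from autocovariances in the manner of Ho and Kalman (1966), loading-space estimation as in Lam et al. (2011), and thresholding as in Bickel and Levina (2008). Its last step uses the membership geometry of Zhang et al. (2020) and Jin et al. (2024). The lower bound combines Russo's derivative formula, Assouad's method and the second-moment method of Ingster and Suslina (2003). The error floor $1/d$ for an observed network is due to Jin and Ke (2017).

Section 2 gives the model and results, Section 3 discusses their implications, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** The norms $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_{\rm sum}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the sum of absolute entries. Matrix inequalities and $|M|$ are entrywise. We write $M_S$ for the rows in $S$, $M_{\cdot S}$ for the columns, and $M_{SS}$ for the principal block. The vectors $\mathbf e_i$ are coordinate vectors, and $\mathbf 1_S$ is the indicator of $S$. For signed measures, $\|\cdot\|_1$ is the $L^1$ norm of the density. Positive constants $C,c,\epsilon$ depend only on quantities declared fixed and may change between occurrences.

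## 2. MODEL, IDENTIFICATION, AND ESTIMATION

### 2.1. The sampled network autoregression

Unit $i$ has an activity level $\theta_i>0$ and a membership vector $\pi_i$ in the probability simplex of $\mathbb R^K$. Let $\Theta=\operatorname{diag}(\theta_i)$, and let $\Pi$ have rows $\pi_i'$.

**DEFINITION 2.1.** *The network has entries $W_{ij}=A_{ij}w_{ij}$, where*
$$A_{ij}\sim{\rm Bernoulli}(p_{ij}),\qquad p_{ij}=\theta_i\theta_j\pi_i'B\pi_j,\qquad w_{ij}\sim{\rm Uniform}(\underline u,\bar u)$$
*are mutually independent. Put $D_i=\sum_j(W_{ij}+W_{ji})$, $D=\operatorname{diag}(D_i)$ and $\Phi=\rho D^{-1/2}WD^{-1/2}$, with $0^{-1/2}=0$. Given $W$, the process*
$$Y_t=\mu+\Phi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{iid}\sim\mathcal N(0,\sigma^2I_N),$$
*is stationary. For a given set $S$ of $n$ units, the data are*
$$X_{it}=Y_{it}+\xi_{it},\qquad i\in S,\quad t=1,\dots,T.$$
*The errors $\xi_{it}\sim\mathcal N(0,\omega_i)$ are independent of each other and of $(W,Y)$, with unknown $\omega_i\in[0,1]$.*

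The model of WX is the case $n=N$, $\omega=0$. Measurement error is natural in their application, which uses a range-based proxy for volatility.

**ASSUMPTION 2.1.** *The numbers $K\ge2$, $z\ge4K$, $\rho\in(0,1)$, $\sigma>0$ and $0<\underline u<\bar u$ are fixed, and:*

1. *$z^{-1}\le N\theta_i^2/d\le z$ and $p_{ij}\le1$ for all $i,j$.*
2. *$B_{kk}=1$ and $0\le B_{kl}\le z$. The eigenvalues of $B^s=(B+B')/2$ and of $\Pi'\Pi/N$ are at least $z^{-1}$.*
3. *$n\ge2K$, and each group $k$ has at least $n/z$ units in $S$ with $\pi_i=\mathbf e_k$.*

**ASSUMPTION 2.2.** *$n\asymp N^a$ and $d\asymp N^b$ for fixed $a\in[0,1)$ and $b\in(0,1)$, and $(1-a)/b$ is not an integer.*

Set $h=\lceil(1-a)/b\rceil$ and $\eta=\sqrt{\log N/d}$. For large $N$,

$$nd^{h-1}\le N^{1-\epsilon},\qquad nd^h\ge N^{1+\epsilon}.\tag{2.1}$$

Both assumptions are maintained throughout. Let $\mathcal M$ be the set of all $(\Pi,B,\Theta,\mu,\omega)$ they allow. Stochastic orders are uniform over $\mathcal M$. As in WX, the loss is
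$$\mathcal L=\min_P n^{-1}\|\hat\Pi-\Pi_SP\|_F^2,$$
where $P$ ranges over permutation matrices.

### 2.2. Identification

Let $\bar D=\mathbb ED$ and $U=\{\rho(\underline u+\bar u)/2\}^{1/2}\bar D^{-1/2}\Theta\Pi$. The population coefficient matrix is
$$\bar\Phi=\rho\bar D^{-1/2}(\mathbb EW)\bar D^{-1/2}=UBU'.$$
For $\ell\ge0$, the conditional autocovariance of $Y_t$ is
$$\Gamma_\ell=\sigma^2\Phi^\ell\Sigma,\qquad \Sigma=\sum_{m\ge0}\Phi^m\Phi'^m,$$
and $\Gamma_{-\ell}=\Gamma_\ell'$. Define $\bar\Gamma_\ell$ and $\bar\Sigma$ in the same way from $\bar\Phi$. At nonzero lags the data have autocovariance $(\Gamma_\ell)_{SS}$.

Fix an integer $H\ge2+2/b$. For invertible $K\times K$ matrices, define
$$\mathcal F(M,M_+)=Q^{1-H}(M-QMQ'),\qquad Q=M_+M^{-1}.$$

**THEOREM 2.1.** *(i) With probability $1-O(N^{-10})$,*
$$\|\Gamma_\ell-\bar\Gamma_\ell\|_{\max}\le C\eta/N,\qquad \ell=H,H+1.$$

*(ii) The matrix $(\bar\Gamma_H)_{SS}$ has rank $K$ and the same column space as $U_S$. If $J$ is an orthonormal basis of this space and $M_\ell=J'(\bar\Gamma_\ell)_{SS}J$, then*
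$$J\mathcal F(M_H,M_{H+1})J'=\sigma^2U_SBU_S'.\tag{2.2}$$
*This matrix determines $\Pi_S$ up to the labels of the groups.*

The nonzero singular values of $(\bar\Gamma_H)_{SS}$ have order $n/N$, so part (i) gives relative error $O(\eta)$ on a block of any size. Part (ii) removes the feedback through hidden units without knowledge of their number or memberships.

### 2.3. Estimation

Sample autocovariances are computed after demeaning within the indicated part of the sample. The constant $c_*>0$ is any sufficiently small fixed number.

**Algorithm 1**

1. From the first third of the periods, form one of two $n\times n$ matrices $\hat G$.
   - *Long-lag version:* the sample autocovariance at lag $H$.
   - *Thresholded version:* the sample autocovariance at lag $h$, with entries below $c_*d^{-h}$ set to zero.
2. Let $\hat J$ contain the $K$ leading left singular vectors of $\hat G$.
3. From the last third, compute the sample autocovariances $\hat M_H,\hat M_{H+1}$ of $\hat J'X_t$. Let $\hat\Omega$ be the symmetric part of $\hat J\mathcal F(\hat M_H,\hat M_{H+1})\hat J'$.
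4. Factor $\hat\Omega=\hat Q\hat Q'$ with $\hat Q\in\mathbb R^{n\times K}$. Scale the rows of $\hat Q$ to unit vectors $\hat q_i$.
5. Let $r_i$ be the radius of the smallest closed ball around $\hat q_i$ containing at least $n/(2z)$ of these points. Choose $i_1,\dots,i_K$ to minimize
$$\frac1n\sum_{i\in S}\operatorname{dist}^2\{\hat q_i,\operatorname{cone}(\hat q_{i_1},\dots,\hat q_{i_K})\}+\sum_{k=1}^Kr_{i_k}^2 .$$
6. Express $\hat q_i$ in the basis $\hat q_{i_1},\dots,\hat q_{i_K}$. Set negative coefficients to zero and rescale to unit sum. Call the result $\hat\pi_i$.

Any undefined quantity is assigned an arbitrary admissible value. The running time is polynomial in $n$ and $T$ for fixed $K$. The long-lag version needs only $K$, $z$ and $H$. The thresholded version also needs $h$ and the threshold.

### 2.4. Large-sample theory

**THEOREM 2.2.** *(i) If $N^2/(nT)\to0$, the long-lag version satisfies*
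$$\mathcal L=O_p\Big(\frac{\log N}d+\frac{N^2}{nT}\Big).$$

*(ii) If $bh<1$ and $d^{2h}\log N/T\to0$, the thresholded version satisfies*
$$\mathcal L=O_p\Big(\frac{d^{2h}\log N}T+N^{-\epsilon}\Big).$$

The proof of part (i) is valid for every $n\le N$ and $b\in(0,1]$, without the non-integer condition. It therefore contains the rate of WX for polynomially growing degrees.

The converse applies to all estimators, including those that know the membership of every hidden unit.

**THEOREM 2.3.** *There is $c>0$ such that the following hold for large $N$.*

*(i) If $T\le cT^*$, then $\inf_{\hat\Pi}\sup_{\mathcal M}\mathbb P(\mathcal L\ge c)\ge1/8$.*

*(ii) If $T\le d^{2h}$, or if $a=0$, then*
$$\inf_{\hat\Pi}\sup_{\mathcal M}\mathbb P\Big(\mathcal L\ge c\min\Big\{1,\ \frac1d+\frac{N^2}{nT}\Big\}\Big)\ge\frac18 .$$

Together these give the main result.

**THEOREM 2.4. (OPTIMAL PANEL LENGTH)** *Let $T^*=\min\{N^2/n,\ d^{2h}\log N\}$. If $T/T^*\to\infty$, Algorithm 1 is consistent uniformly over $\mathcal M$, using the thresholded version when $2bh<2-a$ and the long-lag version otherwise. If $T\le cT^*$, no estimator is uniformly consistent.*

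The upper bounds include $\omega=0$. The lower bounds use the fact that the measurement-error variances are unknown. They remain valid when the range $[0,1]$ is shrunk to $[0,1/d]$, but we have not proved them for the subclass $\omega=0$.

## 3. IMPLICATIONS FOR PANEL DESIGN

Outcomes can be more informative than links. When $h\ge2$, a sampled unit has a link inside the sample with probability $O(nd/N)\to0$. A perfect survey of links among the sampled units is then blank for almost all of them. Their time series nevertheless yield error $O_p(\log N/d)$ once $T\ge N^2d/n$. The proof of Theorem 2.3 shows that error of order $1/d$ is unavoidable even when all of $W$ is observed.

The value of additional series is uneven. Table 1 evaluates (1.1) for $d=N^{0.3}$. Over some ranges, a polynomial increase in $n$ leaves the order of $T^*$ unchanged. When the increase brings sampled units one step closer to each other, $T^*$ can fall by a factor as large as $d^2$.

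| Sample size $n=N^a$ | $h$ | Order of $T^*$ | Version attaining it |
|---|---|---|---|
| $0\le a<0.1$ | 4 | $N^{2-a}$ | long-lag |
| $0.1<a<0.2$ | 3 | $N^{1.8}\log N$ | thresholded |
| $0.2\le a<0.4$ | 3 | $N^{2-a}$ | long-lag |
| $0.4<a<0.7$ | 2 | $N^{1.2}\log N$ | thresholded |
| $0.7<a<1$ | 1 | $N^{0.6}\log N$ | thresholded |

**Table 1.** Optimal panel length when $d=N^{0.3}$.

Finally, $T^*\gtrsim(N/n)^2$ in every regime. Having many more periods than observed series therefore does not ensure reliable membership estimates. The size of the underlying network also matters.

## 4. CONCLUSION

Mixed memberships can be learned from a vanishing fraction of a network, and even from a fixed number of unlinked units. The required panel length is the smaller of the cost of averaging over hidden paths and the cost of resolving the shortest ones. Bounded degrees, integer values of $(1-a)/b$, and the lower bound without measurement error remain open.

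## REFERENCES

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Chevallier, J. and G. Ost (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.

Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics* 225, 2–26.

Ho, B. L. and R. E. Kalman (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 545–548.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jin, J. and Z. T. Ke (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

Jin, J., Z. T. Ke, and S. Luo (2024). Mixed membership estimation for social networks. *Journal of Econometrics* 239, 105369.

Lam, C., Q. Yao, and N. Bathia (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 901–918.

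Martin, B., J. Agterberg, M. Cucuringu, A. Luati, and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *Proceedings of STOC*, 694–703.

Matta, V., A. Santos, and A. H. Sayed (2020). Graph learning under partial observability. *Proceedings of the IEEE* 108, 2049–2066.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18(82).

Schaub, M. T., S. Segarra, and J. N. Tsitsiklis (2020). Blind identification of stochastic block models from dynamical observations. *SIAM Journal on Mathematics of Data Science* 2, 335–367.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proceedings of ICML*, 964–973.

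Wai, H.-T., Y. C. Eldar, A. E. Ozdaglar, and A. Scaglione (2022). Community inference from partially observed graph signals: Algorithms and analysis. *IEEE Transactions on Signal Processing* 70.

Wang, E. and S. Xu. Mixed membership estimation in Bayesian network autoregression. Working paper, University of Mannheim.

Yun, S.-Y., M. Lelarge, and A. Proutiere (2014). Streaming, memory limited algorithms for community detection. arXiv:1411.1279.

Zhang, Y., E. Levina, and J. Zhu (2020). Detecting overlapping communities in networks using spectral methods. *SIAM Journal on Mathematics of Data Science* 2, 265–283.

## APPENDIX A: PROOFS OF RESULTS

Throughout, $N$ is large. We use four standard facts.

**(F1)** (Tropp, 2012.) Let $Z_j$ be independent centered $p\times q$ matrices with $\|Z_j\|\le L$, and let $v=\max\{\|\sum\mathbb EZ_jZ_j'\|,\|\sum\mathbb EZ_j'Z_j\|\}$. Then $\mathbb P(\|\sum Z_j\|\ge x)\le(p+q)\exp\{-x^2/(2v+2Lx/3)\}$.

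**(F2)** (Rudelson and Vershynin, 2013.) For a standard Gaussian vector $g$, with probability at least $1-2e^{-x}$, we have $|g'Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$.

**(F3)** Let $M$ have rank $K$ and smallest nonzero singular value $s$. By Wedin's theorem, the $K$ leading left singular vectors of $\hat M$ satisfy $\|\hat J-J\|\le C\|\hat M-M\|/s$ for some orthonormal basis $J$ of the column space of $M$. If $M=QQ'$ and $\hat M=\hat Q\hat Q'$ with $K$-column factors, then $\|\hat Q-QO\|_F\le C\|\hat M-M\|_F/\sqrt s$ for some orthogonal $O$ (Tu et al., 2016).

**(F4)** By Pinsker's inequality, $\|\mathcal N(0,V_1)-\mathcal N(0,V_2)\|_1\le C\|V_1-V_2\|_F$ when both covariances have eigenvalues at least $c$.

### A.1. The network and identification

Assumption 2.1 gives $p_{ij}\le Cd/N$. Since $B\ge I$ and $(\Pi'\mathbf 1)_k\ge(\Pi'\Pi)_{kk}\ge N/z$, it also gives $\bar D_i\asymp d$. Thus row $i$ of $U$ is $\pi_i'$ times a scalar of order $N^{-1/2}$. All singular values of $U$ have order one, and those of $U_S$ have order $\sqrt{n/N}$. Put $\tilde\Phi=\rho\bar D^{-1/2}W\bar D^{-1/2}$ and $E=\Phi-\bar\Phi$.

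**LEMMA A.1.** *On an event $\mathcal E$ of probability $1-O(N^{-10})$, each unit has at most $Cd$ links, $D_i\asymp d$, and*
$$|\Phi-\tilde\Phi|\le C\eta\min(\Phi,\tilde\Phi),\qquad \|E\|\le C\eta,\tag{A.1}$$
$$\|EU\|_{\max}+\|E'U\|_{\max}\le C\eta N^{-1/2},\qquad \|(\Phi+\Phi')\mathbf 1_S\|_{\max}\le C(n/N+\eta^2).\tag{A.2}$$
*On $\mathcal E$, let $G$ be any product of $m$ factors from $\{\Phi,\Phi'\}$, and let $\bar G$ be the corresponding product from $\{\bar\Phi,\bar\Phi'\}$. Then $G$ and $\bar G$ have spectral norm at most $\rho^m$, and*
$$G\text{ and }\bar G\text{ have row and column sums at most }C\rho^m,\tag{A.3}$$
$$\|(G-\bar G)U\|_{\max}\le Cm\rho^m\eta N^{-1/2}.\tag{A.4}$$

*Proof.* By (F1), $\max_i|D_i/\bar D_i-1|\le C\eta$ with the stated probability. This gives the degree bounds and the first part of (A.1).

The vector $v=D^{1/2}\mathbf 1$ has comparable entries and satisfies $\Phi v\le\rho v$ and $\Phi'v\le\rho v$. The same holds for $\bar\Phi$ with $\bar D^{1/2}\mathbf 1$. This proves (A.3) and, by Schur's test, the spectral bounds.

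The entries of $\tilde\Phi-\bar\Phi$ are independent, centered and bounded by $C/d$, with variances at most $C/(Nd)$. Hence (F1) gives the rest of (A.1)–(A.2) with $\tilde\Phi$ in place of $\Phi$. The entrywise comparison and (A.3) transfer these bounds to $\Phi$.

For (A.4), telescope $G-\bar G$ with the population factors on the right. A product of $r$ population factors maps $U$ to $UM$ with $\|M\|\le C\rho^r$. Now apply (A.2) and (A.3) to each of the $m$ terms. ∎

**LEMMA A.2.** *Let $\Omega=\sigma^2U_SB^sU_S'$. If $\hat\Omega$ is symmetric of rank at most $K$ and $\|\hat\Omega-\Omega\|\le\delta n/N$, then Steps 4–6 give $\mathcal L\le C\delta^2$.*

*Proof.* Since $\mathcal L\le2$, we may assume $\delta$ is small. Weyl's inequality then makes $\hat\Omega$ positive semidefinite of rank $K$. By (F3), there is $V$ with $VV'=B^s$ and $\|\hat Q-\sigma U_SV\|_F\le C\delta\sqrt{n/N}$. The rows $v_k'$ of $V$ have unit length, and $\|V^{-1}\|\le C$. The rows of $U_SV$ have length of order $N^{-1/2}$, so
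$$n^{-1}\sum_{i\in S}\|\hat q_i-q_i\|^2\le C\delta^2,\qquad q_i=V'\pi_i/\|V'\pi_i\|.\tag{A.5}$$

In each group, at least half the pure units have $\|\hat q_i-q_i\|\le C\delta$. Choosing one such unit per group makes the criterion in Step 5 at most $C\delta^2$. The minimizer obeys the same bound. Let $\hat V$ have its points as rows.

Each selected point has at least $n/(2z)$ points within distance $C\delta$. By (A.5), one of those is within $C\delta$ of its own $q_i$. Hence $\hat V=A_1V+O(\delta)$, where $A_1\ge0$ is bounded and has row sums at least one.

Conversely, each group has a pure unit whose error in (A.5) and distance to the selected cone are both $O(\delta)$. Hence $V=A_2\hat V+O(\delta)$ with $A_2\ge0$. Multiplication by $V^{-1}\mathbf 1$ shows that $A_2$ is bounded. Therefore $A_2A_1=I+O(\delta)$.

For each $k$, some $j=j(k)$ thus has $(A_2)_{kj}\ge c$ and $(A_1)_{jk}\ge c$. Nonnegativity forces $(A_1)_{jl}=O(\delta)$ for $l\ne k$, so $j(\cdot)$ is a permutation. As all rows have unit length, $\hat V=V+O(\delta)$ after relabeling.

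The coefficients in Step 6 consequently differ from $\pi_i/\|V'\pi_i\|$ by $O(\delta+\|\hat q_i-q_i\|)$. That vector has sum at least one, so truncation and normalization preserve the bound. Apply (A.5). ∎

**Proof of Theorem 2.1.** Put $F=BU'U$, whose singular values have order one. From $\bar\Phi U=UF$ we get $\|F^m\|\le C\rho^m$ and $\bar\Phi^\ell=UF^{\ell-1}BU'$.

(i) Work on $\mathcal E$ and expand $(\bar\Phi+E)^\ell-\bar\Phi^\ell$. By the choice of $H$, the term $E^\ell$ has entries at most $C\eta^\ell\le C\eta/N$. Every other term has the form $E^uUMU'E^v$ with $\|M\|\le C$, and $\|M\|\le C\eta$ if $u=v=0$. By (A.2)–(A.3), both $E^uU$ and $E'^uU$ have entries $O(\eta N^{-1/2})$ for fixed $u\ge1$. Hence $\|\Phi^\ell-\bar\Phi^\ell\|_{\max}\le C\eta/N$. Now write
$$\Phi^\ell\Sigma-\bar\Phi^\ell\bar\Sigma=(\Phi^\ell-\bar\Phi^\ell)\Sigma+UF^{\ell-1}B\{(\Sigma-\bar\Sigma)U\}',$$
and apply (A.3) to the first term and (A.4) to the second.

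(ii) For $\ell\ge1$,
$$\bar\Gamma_\ell=\sigma^2UF^{\ell-1}B_\infty U',\qquad B_\infty=\sum_{m\ge0}F^mBF'^m=F\sum_{m\ge0}F^m(U'U)^{-1}F'^m .$$
The last sum is positive definite, so $B_\infty$ has singular values of order one. Thus $(\bar\Gamma_H)_{SS}$ and $(\bar\Gamma_{H+1})_{SS}$ have the stated column space and $K$ singular values of order $n/N$.

With $L=J'U_S$, we have $M_{H+1}M_H^{-1}=LFL^{-1}$. Since $B_\infty-FB_\infty F'=B$, it follows that $\mathcal F(M_H,M_{H+1})=\sigma^2LBL'$. This proves (2.2). Lemma A.2 with $\delta=0$ gives the last claim. ∎

### A.2. Upper bounds

A *walk* traverses consecutive links, each in either direction. It is *reduced* if it never traverses a link and immediately traverses that link back. Its *pattern* is its sequence of directions, and its *weight* is the product of the corresponding entries of $\Phi$.

**LEMMA A.3.** *Fix $r$ and $\epsilon$. Suppose links are independent with probabilities at most $Cd/N$, and let $S_0$ be a nonempty nonrandom set with $|S_0|d^r\le N^{1-\epsilon}$. With probability $1-O(N^{-12})$, every unit has at most $C$ reduced walks of length at most $r$ ending in $S_0$.*

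*Proof.* Fix a starting unit $k$ and traverse these walks one after another. Call a unit old if it lies in $S_0\cup\{k\}$ or has already been visited. Whenever a walk takes an unused link, follow it until it first reaches an old unit, and call this segment an ear. Because walks are reduced, the links of an ear are distinct and previously unused. Every traversed link belongs to an ear.

Consider the first $m$ ears. Each starts at $k$ or on an earlier ear, which leaves at most $mr+1$ choices. An ear of length $\ell\le r$ has $\ell-1$ new units and at most $|S_0|+mr+1$ possible endpoints. The expected number of sequences of $m$ ears is therefore at most $(C_m|S_0|d^r/N)^m$.

Take $m=\lceil13/\epsilon\rceil$ and a union bound over $k$. With the stated probability, the walks from each $k$ use at most $mr$ links in total, so their number is bounded. ∎

From now on, $\mathcal E$ includes this conclusion for $S_0=S$ and $r=h-1$, as (2.1) permits.

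**Proof of Theorem 2.2.**

*Step 1: sampling error.* Given $W$, the stacked data have covariance of norm at most $\sigma^2(1-\rho)^{-2}+1$. For unit vectors $u,v$ and a fixed lag $\ell\ge1$, the sample autocovariance $u'\hat\Gamma_\ell v$ is a Gaussian quadratic form. Its matrix has rank at most $T$ and norm $O(1/T)$. Demeaning changes that matrix by a term of bounded rank, so the bias is $O(1/T)$. By (F2), for $x\ge1$,
$$|u'\{\hat\Gamma_\ell-(\Gamma_\ell)_{SS}\}v|\le C(\sqrt{x/T}+x/T)\tag{A.6}$$
with probability at least $1-2e^{-x}$. A net of the sphere gives spectral error $O_p(\sqrt{n/T})$ when $T\ge n$. A union bound gives entrywise error $O_p(\sqrt{\log N/T})$.

*Step 2: reduction to a subspace bound.* Suppose $\|\hat J-J\|=O_p(\delta)$ with $\delta\to0$, for some orthonormal basis $J$ of the column space of $U_S$. We claim that
$$\mathcal L=O_p\{\delta^2+\eta^2+N^2/(n^2T)\}.\tag{A.7}$$

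Restart $Y$ at the end of the first third from an independent stationary draw, keeping the later innovations. Given $W$, the restarted data are independent of $\hat J$. Using them changes $\hat M_\ell$ by $O_p(N\rho^{T/3})$, which is negligible because $T\ge N^\epsilon$. Applying (A.6) to the $K$ columns of $\hat J$, and then Theorem 2.1(i), gives
$$(N/n)\|\hat M_\ell-M_\ell\|=O_p\{\delta+\eta+N/(n\sqrt T)\},\qquad\ell=H,H+1.$$
This tends to zero in both parts of the theorem. The map $\mathcal F$ is homogeneous of degree one, and it is Lipschitz near matrices with singular values of order one. Equation (2.2) and Lemma A.2 now give (A.7).

For the long-lag version, Step 1, Theorem 2.1 and (F3) give $\delta=\eta+N/\sqrt{nT}$. This proves (i). For the rest of the proof, $bh<1$.

*Step 3: thresholding recovers $(\Phi^h)_{SS}$.* Apply Lemma A.3 to all singletons. With probability tending to one, any two units are joined by at most $C$ directed walks of length at most $h$.

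We next count directed walks of length $h+1$ from $j$ to $i$. Those that enter $i$ before the last step split into two walks of length at most $h$, so there are at most $C$ of them. For the others, condition on row $i$ of $W$. Put $\epsilon_1=\min(b,1-bh)/3$, and divide the in-neighbors of $i$ into at most $CdN^{-\epsilon_1}$ sets of size at most $N^{\epsilon_1}$. Apply Lemma A.3 with $r=h$ to each set, in the network with row $i$ deleted. A union bound shows that there are at most $CdN^{-\epsilon_1}$ such walks for every $(i,j)$.

Hence $\|\Phi^{h+1}\|_{\max}\le Cd^{-h}N^{-\epsilon_1}$. Since $\Gamma_h=\sigma^2(\Phi^h+\Phi^{h+1}\Sigma\Phi')$, Step 1 and (A.3) give
$$\|\hat\Gamma_h-\sigma^2(\Phi^h)_{SS}\|_{\max}=O_p(\kappa d^{-h}),\qquad\kappa=d^h\sqrt{\log N/T}+N^{-\epsilon_1}.$$
For small $c_*$, the nonzero entries of $\sigma^2\Phi^h$ are at least $2c_*d^{-h}$ on $\mathcal E$. With probability tending to one, thresholding keeps exactly these entries, and
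$$|\hat G-\sigma^2(\Phi^h)_{SS}|\le O_p(\kappa)\,(\Phi^h)_{SS}.\tag{A.8}$$

*Step 4: concentration of $(\Phi^h)_{SS}$.* Let $\Phi_\circ$ be $\tilde\Phi$ with the rows in $S$ set to zero, and put $Z=(\Phi_\circ^{h-1})_{\cdot S}$. Then $Z$ is independent of $\tilde\Phi_S$, and telescoping gives
$$0\le(\tilde\Phi^{h-1})_{\cdot S}-Z\le\sum_{\ell=1}^{h-1}(\tilde\Phi^{h-1-\ell})_{\cdot S}(\tilde\Phi^\ell)_{SS}.\tag{A.9}$$
On $\mathcal E$, Lemma A.3 bounds the row and column sums of $(\tilde\Phi^\ell)_{SS}$ by $Cd^{-\ell}$ for $\ell\le h-1$. Multiplying (A.9) by $\tilde\Phi_S$ gives
$$\|(\tilde\Phi^h)_{SS}-\tilde\Phi_SZ\|\le Cd^{-h}.$$
The difference in (A.9) also has column sums at most $C/d$. Since $\bar\Phi_SZ=U_SB(Z'U)'$, (A.1) and (A.4) give
$$\|\bar\Phi_SZ-(\bar\Phi^h)_{SS}\|\le C\eta n/N.$$

On $\mathcal E$, the matrix $Z$ has row sums at most $Cd^{1-h}$ and column sums at most $C$. Thus $\|Z\|^2\le Cd^{1-h}$. Conditionally on any such $Z$, apply (F1) to
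$$(\tilde\Phi-\bar\Phi)_SZ=\sum_{i\in S}\sum_k(\tilde\Phi_{ik}-\bar\Phi_{ik})\,\mathbf e_i\mathbf e_k'Z.$$
The summands have norm at most $Cd^{-h}$, and $v\le Cn\|Z\|^2/(Nd)\le Cn/(Nd^h)$. The norm of the sum is therefore $O_p\{\sqrt{n\log N/(Nd^h)}+d^{-h}\log N\}$.

Combining these three bounds with (A.1) and (2.1),
$$\|(\Phi^h-\bar\Phi^h)_{SS}\|=O_p(N^{-\epsilon}n/N).$$
The matrix $(\bar\Phi^h)_{SS}=U_SF^{h-1}BU_S'$ has $K$ singular values of order $n/N$. So (A.8) and (F3) give $\delta=\kappa+N^{-\epsilon}$. Since $N/n\le d^h$, (A.7) proves (ii). ∎

### A.3. Lower bounds

Suppose unit $1$ belongs to $S$. Put $R=(I-\Phi)^{-1}$ and $\Lambda=RR'=\sigma^{-2}\sum_{\ell\in\mathbb Z}\Gamma_\ell$, and let $\Lambda_k$ be column $k$ of $\Lambda$. Define
$$x_k=\mathbf 1_S'\Lambda_k,\qquad s_k=\Lambda_{kk}-\Sigma_{kk},\qquad y=\mathbf 1_S'(R-I)\mathbf e_1.$$
On $\mathcal E$, (A.3) shows that these are bounded and that $\sum_kx_k\le Cn$.

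**LEMMA A.4.** *On $\mathcal E$, we have $x_k\le Cd^{1-h}$ for all but at most $Cnd^{h-2}$ units $k$. Moreover, $\mathbb E(s_k1_{\mathcal E})\le C/N$ and $\mathbb E(y1_{\mathcal E})\le Cn/N$.*

*Proof.* Let $\Psi$ and $\Sigma^o$ be the off-diagonal parts of $\Phi\Phi'$ and $\Sigma$. The equation $\Sigma=I+\Phi\Sigma\Phi'$ gives $\Sigma^o\le C\Psi+\Phi\Sigma^o\Phi'$, so $\Sigma^o\le C\sum_m\Phi^m\Psi\Phi'^m$. Since $\Lambda=R\Sigma+\Sigma R'-\Sigma$,
$$\Lambda\le C(R+R'+R\Psi R'),\qquad s_k\le C(R-I+R\Psi R')_{kk}.$$
The right sides sum weights of reduced walks only, with at most $L+1$ patterns of length $L$.

For a pattern of length $L\ge h-1$, bound the last $h-1$ steps into $S$ by Lemma A.3 and the earlier steps by (A.3). The total weight from any $k$ into $S$ is at most $C\rho^{L-h+1}d^{1-h}$. Shorter walks exist only if $k$ is within distance $h-2$ of $S$, which holds for at most $Cnd^{h-2}$ units. Summing over $L$ proves the first claim.

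For the expectations, consider reduced walks of length $L\ge1$ with a given pattern, from a given unit into a set $S_0$. Stop each at the first step $m\ge1$ at which it reaches $S_0$ or repeats a unit. The remaining steps have total weight at most $C\rho^{L-m}$ on $\mathcal E$.

The first $m$ links are distinct. After applying $\Phi\le(1+C\eta)\tilde\Phi$, their expected weight therefore factorizes. Summed over these initial segments, it is at most $C(1+C\eta)^m\rho^{m-1}(|S_0|+m)/N$. Summation over $m$, patterns and $L$ gives $C|S_0|/N$. Take $S_0=\{k\}$ for $s_k$, and $S_0=S$ for $y$. ∎

**LEMMA A.5.** *Let $P_0=\mathcal N(0,V_0)$ and $P_e=\mathcal N(0,V_0+\Delta_e)$ on $\mathbb R^{nT}$, for $e$ in a finite set. Let each $\Delta_e$ be symmetric block Toeplitz with $n\times n$ blocks $\Delta_{e,\ell}$, and put $\Xi_e=\sum_\ell|\Delta_{e,\ell}|$. Suppose $\||V_0^{-1}|\|\le C$ and $\|\Xi_e\|_{\rm sum}\le\chi=o(1)$. For real numbers $c_e$, put $\Xi=\sum_e|c_e|\Xi_e$. Then*
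$$\Big\|\sum_ec_e(P_e-P_0)\Big\|_1\le C\exp(CT\chi^2)\sqrt T\,\big(\|\Xi\|_F+\chi\|\Xi\|_{\rm sum}\big).$$

*Proof.* By Cauchy–Schwarz and Gaussian integration, the square of the left side is at most
$$\sum_{e,f}c_ec_f\{\exp(u_{ef})-1\},\qquad u_{ef}=-\tfrac12\log\det(I-V_0^{-1}\Delta_eV_0^{-1}\Delta_f).$$
Write $\chi_e=\|\Xi_e\|_{\rm sum}$. Then $\|\Delta_e\|\le\chi_e$ and $\|\Delta_e\|_F\le\sqrt T\chi_e$. In the series for the log-determinant, the terms of order two and higher total at most $C\|\Delta_e\|^2\|\Delta_f\|_F^2$. Hence
$$|u_{ef}|\le\operatorname{tr}\big(|V_0^{-1}||\Delta_e||V_0^{-1}||\Delta_f|\big)+CT\chi^2\chi_e\chi_f\le CT\chi^2.$$
Use $|\exp(u)-1|\le|u|\exp|u|$ and sum against $|c_ec_f|$. The trace terms total at most $C\|\sum_e|c_e||\Delta_e|\|_F^2\le CT\|\Xi\|_F^2$. The others total $CT\chi^2\|\Xi\|_{\rm sum}^2$. ∎

**Proof of Theorem 2.3.**

*Step 1: a family of models.* Take $\mu=0$, $\theta_i^2=d/N$ and $B=(I+\mathbf 1\mathbf 1')/2$. Draw the $\omega_i$ independently and uniformly on $[0,1]$. Make the hidden units pure and divide them as evenly as possible among the groups. In $S$, assign $\lfloor n/(2K)\rfloor$ pure units to each group. Call the remaining sampled units, at least $n/2$ of them, targets. Give them
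$$\pi_i=\tfrac12(\mathbf e_1+\mathbf e_2)+\alpha_i(\mathbf e_1-\mathbf e_2),$$
where the $\alpha_i$ are independent and uniform on $\{-\delta,\delta\}$, with $\delta\le1/2$. All these models belong to $\mathcal M$.

Fix a target, labeled $1$, and condition on the other $\alpha_i$. Let $P^\alpha$ be the law of the data when $\alpha_1=\alpha$, after integrating out $W$ and $\omega$. Write a dot for the derivative in $\alpha$, and define
$$\mathcal I=\sup_{\delta\le1/2}\ \sup_{|\alpha|\le1/2}\mathbb E\|\dot P^\alpha\|_1,$$
where the expectation is over the other $\alpha_i$. With $\tau=T/d^{2h}$, we will prove
$$\mathcal I\le C\sqrt d,\qquad \mathcal I\le C\exp(C\tau)\Big(\frac{\sqrt{nT}}N+N^{-\epsilon}\Big),\qquad \mathcal I\le C\Big(1+\frac{n\sqrt T}N\Big).\tag{A.10}$$

Let $e$ range over the possible links incident to unit 1. Only their probabilities depend on $\alpha$. They satisfy $p_e\asymp d/N$, $|\dot p_e|\le Cd/N$, and
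$$\dot p_{1k}=\dot p_{k1}=\frac d{2N}(\pi_{k1}-\pi_{k2}),\qquad k\ne1.$$
The Fisher information in the entire network is $\sum_e\dot p_e^2/\{p_e(1-p_e)\}\le Cd$. This proves the first bound in (A.10), even if $W$ is observed.

*Step 2: adding one link.* Let $P_W$ be the Gaussian law of the data given $(W,\omega)$. Let $W+e$ be the network with the absent link $e$ added at weight $w$, where $w$ is an independent draw from the weight distribution. The law $P^\alpha$ is affine in each $p_e$, so
$$\dot P^\alpha=\mathbb E_{W,w,\omega}\sum_ec_e(P_{W+e}-P_W),\qquad c_e=\frac{\dot p_e1\{A_e=0\}}{1-p_e}.\tag{A.11}$$
Here $|c_e|\le Cd/N$. The complement of $\mathcal E$ contributes $O(dN^{-10})$ in $L^1$, so we work on $\mathcal E$.

Let $\Phi^0$ be $\Phi$ with $D_1$ replaced by $D_1+w$ and no link added. Let $P_0=\mathcal N(0,V_0)$ be the resulting law of the data. Replacing $P_W$ by $P_0$ in (A.11) costs at most $\mathbb E\{|\beta|\,\|P_0-P_W\|_11_{\mathcal E}\}$, where $\beta=\sum_ec_e$.

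Given the other signs, $\beta$ has mean $(d/N)\{2\sum_{i\ne1}\alpha_i+O(1)\}$, the sum being over targets, and variance at most $Cd^3/N^2$. Thus $\mathbb E\beta^2\le C(d/N)^2(n+d)$. Also $\|\Phi^0-\Phi\|_F^2\le Cd^{-3}$, since $O(d)$ entries change by $O(d^{-2})$. Telescoping the autocovariances and using (F4) gives $\|P_0-P_W\|_1\le C\sqrt{T/d^3}$. The cost is therefore at most
$$C\frac{\sqrt T}N\sqrt{\frac{n+d}d}\le C\frac{\sqrt{nT}}N.\tag{A.12}$$

*Step 3: the effect on autocovariances.* Let $e=(i,j)$ be $(1,k)$ or $(k,1)$, with $k\ne1$. Let $\Phi^-$ be $\Phi$ with both $D_1$ and $D_k$ increased by $w$. The coefficient matrix of $W+e$ is
$$\Phi^e=\Phi^-+\phi\,\mathbf e_i\mathbf e_j',\qquad 0<\phi\le C/d,$$
and $\Phi^-\le\Phi^0\le\Phi$. Superscripts on $R,\Lambda,\Sigma,\Gamma_\ell$ refer to these three matrices.

Set $g_e=\sigma^2\phi^2\Sigma^-_{kk}$ if $e=(1,k)$. Set $g_e=0$ for all other links, including the loop $(1,1)$. Let $P_e$ be $P_{W+e}$ with $\omega_1$ replaced by $\omega_1-g_e$ in its covariance matrix. This matrix remains positive definite because $g_e\le Cd^{-2}<\sigma^2/2$.

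Since $\omega_1$ is uniform, $\|\mathbb E_\omega(P_{W+e}-P_e)\|_1\le2g_e$. Replacing every $P_{W+e}$ by $P_e$ thus costs at most $C/d$. This is the only use of measurement error. With $\omega_1$ uniform on $[0,1/d]$ the cost would be $O(1)$, which also suffices in Step 5.

It remains to bound $\|\sum_ec_e(P_e-P_0)\|_1$ for fixed $(W,w,\omega)$. The loop contributes at most $Cd/N$ and is omitted from now on. For the other links, $\Delta_{e,\ell}$ is the $SS$ block of
$$\big(\Gamma^e_\ell-\Gamma^-_\ell-g_e1\{\ell=0\}\mathbf e_1\mathbf e_1'\big)-\big(\Gamma^0_\ell-\Gamma^-_\ell\big).$$
Both brackets are nonnegative by monotonicity. For the entry involving $g_e$, this follows from $\Sigma^e=I+\Phi^e\Sigma^e\Phi^{e\prime}$. Summing over lags,
$$\Xi_e\le\big\{\sigma^2(\Lambda^e-\Lambda^-)-g_e\mathbf e_1\mathbf e_1'+\sigma^2(\Lambda^0-\Lambda^-)\big\}_{SS}.$$

Put $r=R^-\mathbf e_i$ and $\psi=\phi/(1-\phi R^-_{ji})\le C/d$. The Sherman–Morrison formula gives
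$$\Lambda^e-\Lambda^-=\psi\{r(\Lambda^-_j)'+\Lambda^-_jr'\}+\psi^2\Lambda^-_{jj}\,rr'.$$
Next, $\Phi^0-\Phi^-\le(C/d)(\mathbf e_k\mathbf e_k'\Phi+\Phi\mathbf e_k\mathbf e_k')$. The resolvent identity gives $R^0-R^-\le(C/d)R\mathbf e_k\mathbf e_k'R$. As $R\le\Lambda$, it follows that $\Lambda^0-\Lambda^-\le(C/d)\Lambda_k\Lambda_k'$. Altogether,
$$\Xi_e\le\frac Cd\big(\Lambda_1\Lambda_k'+\Lambda_k\Lambda_1'+\Lambda_k\Lambda_k'\big)_{SS}+Z_e.\tag{A.13}$$
Here $Z_e=0$ for $e=(k,1)$. For $e=(1,k)$,
$$Z_e=\sigma^2\big(\psi^2\Lambda^-_{kk}rr'-\phi^2\Sigma^-_{kk}\mathbf e_1\mathbf e_1'\big)_{SS}\ge0.$$
In that case $\Lambda^-_{kk}\le\Sigma^-_{kk}+s_k$, $\mathbf 1_S'r\le1+y$ and $\psi^2\le\phi^2(1+CR_{k1})$. Therefore
$$\|Z_e\|_{\rm sum}\le Cd^{-2}(s_k+y+R_{k1}).$$
Since $R_{k1}\le x_k$, we obtain for both kinds of link
$$\|\Xi_e\|_{\rm sum}\le C\{x_k/d+(s_k+y)/d^2\}.\tag{A.14}$$

*Step 4: summing over links.* Put $\gamma=(Nd)^{-1}\sum_k(s_k+y)$. Lemma A.4 gives $\mathbb E(\gamma1_{\mathcal E})\le Cn/(Nd)$. By (A.3), we have $\|\Lambda_1\|\le C$, $\|(\Lambda\mathbf 1)_S\|\le C\sqrt n$, $\|(\Lambda^2)_{SS}\|_F\le C\sqrt n$ and $\sum_kR_{k1}\le C$. Summing (A.13) and (A.14) now gives
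$$\Big\|\sum_e|c_e|\Xi_e\Big\|_F\le C\Big(\frac{\sqrt n}N+\gamma\Big),\qquad \sum_e|c_e|\,\|\Xi_e\|_{\rm sum}\le C\Big(\frac nN+\gamma\Big).\tag{A.15}$$
By (F4), $\|P_e-P_0\|_1\le C\sqrt T\|\Xi_e\|_{\rm sum}$. The triangle inequality, (A.12) and (A.15) prove the third bound in (A.10).

For the second bound, call $k$ good if $x_k\le Cd^{1-h}$ and $s_k+y\le d^{2-h}$. By Lemma A.4 and Markov's inequality, at most $Cnd^{h-2}+Nd^{h-1}\gamma$ units are not good. Each of their links contributes at most $Cd/N$ in $L^1$. Their expected total contribution is thus at most $Cnd^{h-1}/N$.

For links to good units, (A.14) gives $\|\Xi_e\|_{\rm sum}\le\chi=Cd^{-h}$. The matrix $V_0$ is a diagonal matrix with entries $\sigma^2+\omega_i$, plus a nonnegative symmetric matrix. By (A.2)–(A.3), the latter has row sums at most
$$\sigma^2\|(\Lambda-I)\mathbf 1_S\|_{\max}\le C(n/N+\eta^2)=o(1).$$
A Neumann series gives $\||V_0^{-1}|\|\le C$. By Lemma A.5 and (A.15), the expected contribution of the good links is at most
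$$C\exp(C\tau)\sqrt T\Big(\frac{\sqrt n}N+\frac n{Nd}\Big)=C\exp(C\tau)\Big(\frac{\sqrt{nT}}N+\sqrt\tau\,\frac{nd^{h-1}}N\Big).$$
Adding the earlier costs and using (2.1) completes the proof of (A.10).

*Step 5: from testing to estimation.* Take $\delta=1/(2\max\{1,\mathcal I\})$. Then $\mathbb E\|P^\delta-P^{-\delta}\|_1\le2\delta\mathcal I\le1$. Any estimate of the sign of a given $\alpha_i$ therefore errs with probability at least $1/4$. It follows that, with probability at least $1/8$, at least one eighth of the signs are wrong.

Given any $\hat\Pi$, relabel its columns to fit the known non-target units of $S$ as well as possible. If this labeling differs from the one attaining $\mathcal L$, the triangle inequality on those units gives $\mathcal L\ge c$. Otherwise, estimate each sign by that of $\hat\pi_{i1}-\hat\pi_{i2}$. Each error then contributes at least $\delta^2/n$ to $\mathcal L$. Thus $\mathbb P(\mathcal L\ge c\delta^2)\ge1/8$ under the prior, and hence at some point of $\mathcal M$.

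For (i), suppose first that $2bh\ge2-a$. Then $T\le cT^*$ bounds both $\tau$ and $\sqrt{nT}/N$, so $\mathcal I\le C$. If instead $2bh<2-a$, then $\sqrt{nT}/N\le N^{-\epsilon}$ and $\exp(C\tau)\le N^{Cc}$. So $\mathcal I\to0$ for small $c$. In both cases $\delta$ is bounded away from zero.

For (ii), (A.10) gives $\mathcal I\le C\min\{\sqrt d,\ 1+\sqrt{nT}/N\}$ under either hypothesis. Hence $\delta^2\ge c\min\{1,\ 1/d+N^2/(nT)\}$. ∎

**Proof of Theorem 2.4.** If $2bh\ge2-a$, then $T^*=N^2/n$ for large $N$, and Theorem 2.2(i) applies. Otherwise $bh<1$ and $T^*=d^{2h}\log N$, so Theorem 2.2(ii) applies. The converse is Theorem 2.3(i). ∎
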